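# Short Proofs of Oracle Optimality for Empirical Bayes Estimates in Unbalanced Gaussian Layouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Weinstein (2015) studied the additive $r\times c$ Gaussian layout with known variance $\sigma^2$ and unequal cell counts. His main theorem says that, under growth conditions on the means and the design, the empirical Bayes estimator tuned by Stein's unbiased risk estimate is asymptotically as good as the loss oracle of its class. When all cells are filled we prove this in a few lines, without the growth conditions, by showing that the risk per cell is at most $6\sigma^2(r+c-1)/(rc)$. For connected designs with empty cells and a bounded shrinkage location, we prove a finite-sample oracle inequality that gives the theorem under its original conditions. We also give a short proof of the companion theorem on group-linear estimators in the one-way layout, again under its original conditions.

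## 1. Introduction

The estimator of James and Stein (1961) can be read as a Bayes rule whose prior has been fitted to the data (Efron and Morris, 1973). When the variances are unequal, it matters how the fitting is done. Xie et al. (2012) fitted the prior by minimizing Stein's unbiased risk estimate (SURE). Under moment conditions, their one-way estimator asymptotically matches an oracle that picks the hyperparameters with knowledge of the loss.

Weinstein (2015, W15 hereafter), in joint work with Brown and Mukherjee, took this program to the two-way additive layout, with the exchangeable priors of Lindley and Smith (1972). The main result is the oracle optimality of the SURE estimator. It appears as Theorems 2.5.3–2.5.4 of W15 for a complete table and as Theorems 2.7.3–2.7.4 for a table with empty cells.

The argument in W15 bounds the mean squared difference between SURE and the loss at fixed hyperparameters, through a series of matrix estimates. It then applies the bound at data-dependent hyperparameters. That step needs the supremum inside the expectation, whereas the bound has it outside. Brown et al. (2018) prove optimality by combining rates for the pointwise error with a discretization of the hyperparameters. Their design condition is stronger: for a complete table, the ratio of the largest to the smallest count must be $o\{(rc)^{1/8}/\log^2(rc)\}$, where W15 asks for $o(rc)$. Related results for other families of estimators are given by Cheng et al. (2025), who estimate the two sets of effects from sparsely matched data, and by Barnhard (2026), who treats spatial shrinkage.

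For a complete table we show that SURE need not be compared with the loss at all. Every candidate lies in a space of dimension $r+c-1$, and one comparison with least squares proves the theorem. The proof uses no variance calculation, concentration inequality or discretization.

With empty cells the risk of least squares need not vanish, so we use a uniform bound. The exponential-moment method for finitely many linear estimators is standard (see Arlot and Bach, 2009, and for related results Li, 1987; Kneip, 1994; Bellec and Zhang, 2021; Cauchois et al., 2021). What we add is an observation about the two-way family: the fitted row effects and the fitted column effects have totals of the same sign. This gives a small covering of the whole family, with no separate treatment of large or small variance components.

Section 2 sets up the model. Section 3 treats complete tables and Section 4 treats missing values. Section 5 concerns the one-way theorem of W15. The proof for complete tables is given in the text, and the remaining arguments are in the Appendix. No result of W15 or of Brown et al. (2018) is assumed.

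## 2. Model Setup and Bayes Estimates

Let $r,c\ge2$ and $N=rc$. Let $\mathcal A$ be the space of additive tables $(\alpha_i+\beta_j)$, which has dimension $r+c-1$. We observe the cell averages

$$
y\sim N(\eta,\sigma^2M),\qquad \eta\in\mathcal A,\qquad M=\operatorname{diag}(K_{ij}^{-1}),
$$

where $\sigma^2$ and the counts $K_{ij}\ge1$ are known. With $Z_a$ and $Z_b$ the row and column indicator matrices, the Bayes estimates considered in W15 are

$$
y-MV^{-1}(y-1\mu),\qquad V=M+\lambda_a^2Z_aZ_a^\top+\lambda_b^2Z_bZ_b^\top ,
$$

for $|\mu|\le B$ and $\lambda_a,\lambda_b\ge0$. In asymptotic statements $r,c\to\infty$, while $\sigma$ and $B<\infty$ stay fixed.

Put $G_a=M^{-1/2}Z_a$, $G_b=M^{-1/2}Z_b$ and

$$
W=M^{1/2}V^{-1}M^{1/2}=(I+\lambda_a^2G_aG_a^\top+\lambda_b^2G_bG_b^\top)^{-1},\qquad H=I-W .
$$

Indexed by $\psi=(\mu,W)$, the estimates become

$$
\hat\eta^\psi=1\mu+M^{1/2}HM^{-1/2}(y-1\mu).
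$$

We let $W$ range over the closure $\mathcal W$ of this set of matrices. Then $\Psi=[-B,B]\times\mathcal W$ is compact, and the minima below are attained. By continuity, taking the closure changes no infimum, and a minimizer with finite $\lambda_a,\lambda_b$ remains a minimizer.

The range of $\lambda_a^2G_aG_a^\top+\lambda_b^2G_bG_b^\top$ lies in $M^{-1/2}\mathcal A$, with equality when $\lambda_a,\lambda_b>0$. Diagonalizing this matrix gives two facts.

* **(F1)** For every $\psi$, we have $0\le H\le I$ and $\hat\eta^\psi\in\mathcal A$.
* **(F2)** As $\lambda_a=\lambda_b\to\infty$, $H$ tends to the orthogonal projection $H_0$ onto $M^{-1/2}\mathcal A$. Hence some $\psi_0\in\Psi$ gives the weighted least squares estimate, for which $\hat\eta^{\psi_0}-\eta=M^{1/2}H_0M^{-1/2}(y-\eta)$.

The loss and the risk estimate are

$$
L(\psi)=\frac1N\|\hat\eta^\psi-\eta\|^2,\qquad
\mathrm{SURE}(\psi)=\frac1N\Big\{\|y-\hat\eta^\psi\|^2+2\sigma^2\operatorname{tr}(MH)-\sigma^2\operatorname{tr}M\Big\}.
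$$

The second expression is (2.16) of W15. For fixed $\psi$ we have $E\,(y-\eta)^\top(\hat\eta^\psi-\eta)=\sigma^2\operatorname{tr}(MH)$, so expanding the square gives $E\,\mathrm{SURE}(\psi)=EL(\psi)$.

The SURE estimator uses any measurable minimizer $\hat\psi$ of SURE. The oracle loss is $L^{OL}=\min_\psi L(\psi)$. We call the SURE estimator *asymptotically optimal* if

$$
E\{L(\hat\psi)-L^{OL}\}\to0. \tag{1}
$$

The difference in (1) is nonnegative, so Markov's inequality then gives $P\{L(\hat\psi)\ge L^{OL}+\epsilon\}\to0$ for every $\epsilon>0$. Any other data-dependent choice $\tilde\psi\in\Psi$ has $L(\tilde\psi)\ge L^{OL}$, so (1) also gives

$$
P\{L(\hat\psi)\ge L(\tilde\psi)+\epsilon\}\to0,\qquad \limsup\,\{EL(\hat\psi)-EL(\tilde\psi)\}\le0 .
$$

Thus (1) contains all the optimality conclusions of W15 for the two-way layout.

## 3. Risk Properties of the SURE Estimator

For a complete table, W15 asserts (1) under two conditions:

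* **(I)** $\sum_{i=1}^r\sum_{j=1}^c\eta_{ij}^2=O(N)$;
* **(II)** $\max K_{ij}/\min K_{ij}=o(N)$.

Neither is needed.

**Theorem 3.1.** *If all cells are filled, then for all counts and all $\eta\in\mathcal A$,*

$$
0\le E\{L(\hat\psi)-L^{OL}\}\le EL(\hat\psi)\le\frac{6\sigma^2(r+c-1)}{rc\,\min K_{ij}} .
$$

*In particular, the SURE estimator is asymptotically optimal.*

*Proof.* Let $P$ be the orthogonal projection onto $\mathcal A$, and put $\Delta=\sigma^2(r+c-1)/\min K_{ij}$. Both $P$ and $H_0$ are orthogonal projections of rank $r+c-1$, so

$$
E\|Py-\eta\|^2=\sigma^2\operatorname{tr}(MP)\le\Delta,\qquad
N\,EL(\psi_0)=\sigma^2\operatorname{tr}(MH_0)\le\Delta .
$$

Write $\hat\eta=\hat\eta^{\hat\psi}$. By (F1), $\hat\eta\in\mathcal A$ and the penalty $\operatorname{tr}(MH)$ is nonnegative. Pythagoras' theorem and the minimality of $\hat\psi$ therefore give

$$
\|y-Py\|^2+\|Py-\hat\eta\|^2-\sigma^2\operatorname{tr}M\le N\,\mathrm{SURE}(\hat\psi)\le N\,\mathrm{SURE}(\psi_0).
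$$

Take expectations. Since $E\|y-Py\|^2=\sigma^2\operatorname{tr}M-\sigma^2\operatorname{tr}(MP)$, we get

$$
E\|Py-\hat\eta\|^2\le\sigma^2\operatorname{tr}(MP)+N\,EL(\psi_0)\le2\Delta .
$$

Hence $E\|\hat\eta-\eta\|^2\le2E\|\hat\eta-Py\|^2+2E\|Py-\eta\|^2\le6\Delta$. ∎

This proves Theorems 2.5.3 and 2.5.4 and Corollary 2.5.5 of W15.

*Remarks.*

1. The proof uses only the first two moments of $y$ and the inequality $\mathrm{SURE}(\hat\psi)\le\mathrm{SURE}(\psi_0)$. The estimate $\hat\eta^{\psi_0}$ does not depend on $\mu$. The bound therefore also holds for a minimizer over all real $\mu$, or over the data-dependent interval used by Brown et al. (2018).

2. The proof shows that least squares also has vanishing risk per cell in a complete table. Criterion (1) thus cannot separate the two estimators there. Theorem 4.1 gives a finer comparison.

## 4. The Case of Missing Values

Now let $y,\eta,M,Z_a,Z_b$ be indexed by the filled cells only, and define $W$, $H$ and $\hat\eta^\psi$ as before. Assume that the design is connected, so that all $N$ cell means are estimable. Let $Z=[1\ Z_a\ Z_b]$, let $\tilde Z$ be the corresponding matrix for the full table, and put

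$$
Q=(\tilde ZZ^\dagger)^\top\tilde ZZ^\dagger,\qquad \|x\|_Q^2=x^\top Qx .
$$

Estimability means that $\tilde ZZ^\dagger Z=\tilde Z$. Therefore

$$
\|Z_a\alpha+Z_b\beta\|_Q^2=\sum_{i=1}^r\sum_{j=1}^c(\alpha_i+\beta_j)^2\qquad\text{for all }\alpha,\beta. \tag{2}
$$

We use only (2) and $Q\ge0$, so this section also applies to a complete table with $Q=I$.

Put $T=M^{1/2}QM^{1/2}$. The loss over all $N$ cells and its unbiased estimate are

$$
L(\psi)=\frac1N\|\hat\eta^\psi-\eta\|_Q^2,\qquad
\mathrm{SURE}(\psi)=\frac1N\Big\{\|y-\hat\eta^\psi\|_Q^2+2\sigma^2\operatorname{tr}(TH)-\sigma^2\operatorname{tr}T\Big\}.
$$

Define $\hat\psi$ and $L^{OL}$ accordingly. Let $\tau$ be the largest eigenvalue of $T$, and let $\kappa=\max K_{ij}$. Here W15 asserts (1) under (I) and

* **(II′)** $\kappa\tau=o(N)$ and $\kappa\tau^2=o(N)$.

**Theorem 4.1.** *Let the design be connected, and put*

$$
\Gamma=N+\sqrt{\kappa\tau}+\sqrt\kappa\,(\|\eta\|+B\sqrt N)/\sigma .
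$$

*There is a universal constant $C$ such that, for every $0<\delta<1$,*

$$
(1-\delta)\,EL(\hat\psi)\le(1+\delta)\,EL^{OL}+\frac{C\sigma^2\tau\log\Gamma}{\delta N}.
$$

**Corollary 4.2.** *For connected designs, the SURE estimator is asymptotically optimal if (I) holds and $\tau\log(N\kappa)=o(N)$. In particular it is so under (I) and (II′), and then*

$$
E\{L(\hat\psi)-L^{OL}\}=O\big(N^{-1/4}\sqrt{\log N}\big).
$$

This proves Theorems 2.7.3 and 2.7.4 and Corollary 2.7.5 of W15. Theorem 4.1 also gives the ratio optimality $EL(\hat\psi)/EL^{OL}\to1$ whenever $\tau\log\Gamma=o(N\,EL^{OL})$, with or without empty cells.

Our proofs do not use the pointwise approximations on which W15 builds, namely its Theorems 2.5.1 and 2.7.1. They follow at once from the same notation, so we record them.

**Proposition 4.3.** *Assume (I). Assume also either (II) for complete tables or (II′) for connected designs. Then*

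$$
\sup_\psi E\{\mathrm{SURE}(\psi)-EL(\psi)\}^2\to0,\qquad \sup_\psi E\{L(\psi)-EL(\psi)\}^2\to0 .
$$

## 5. Group-Linear Estimates in the One-Way Layout

Comparison with one fixed linear rule also shortens the proof of Theorem 1.4.2 of W15, published as Theorem 1 of Weinstein et al. (2018). The notation of this section is separate from that above.

Given the pairs $(\theta_i,V_i)$, let $X_i\sim N(\theta_i,V_i)$ independently for $i\le n$. The $V_i$ are known and have average $\bar V$. Take finitely many disjoint intervals $J_k$, each containing $n_k\ge1$ of the $V_i$. In the group $\{i:V_i\in J_k\}$, let $\bar X_k$ and $\bar V_k$ be the averages and $V_k^{\max}$ the largest variance. Put

$$
S_k=\sum_{i:V_i\in J_k}(X_i-\bar X_k)^2,\qquad \gamma_k=\{(n_k-1)\bar V_k-2V_k^{\max}\}_+ .
$$

The group-linear estimator is

$$
\hat\theta_i=X_i-\min(1,\gamma_k/S_k)(X_i-\bar X_k),\qquad V_i\in J_k,
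$$

with $\hat\theta_i=X_i$ if $\gamma_k=0$ or if $V_i$ lies in no interval.

When the triples $(X_i,\theta_i,V_i)$ are i.i.d. copies of $(X,\theta,V)$, put

$$
a^*(v)=E(X\mid V=v),\qquad b^*(v)=v/\operatorname{Var}(X\mid V=v).
$$

The best rule that is linear in $X$ has risk $v\{1-b^*(v)\}$ given $V=v$. Let $h$ be the largest length of an interval $J_k$, and let $\omega$ be the largest oscillation of $a^*$ or $b^*$ on one of them.

**Theorem 5.1.** *(a) For fixed $(\theta_i,V_i)$, we have $n^{-1}E\|\hat\theta-\theta\|^2\le\bar V$, so $\hat\theta$ is minimax.*

*(b) For i.i.d. triples,*

$$
\begin{aligned}
\frac1nE\big[\|\hat\theta-\theta\|^2\mid V_1,\dots,V_n\big]
&-\frac1n\sum_{i=1}^nV_i\{1-b^*(V_i)\}\\
&\le\omega\bar V+\omega^2+\frac{6(\bar V+h)}{\min_kn_k}+\frac1n\sum_{i:V_i\notin\cup J_k}V_i .
\end{aligned}
$$

The conditions in W15 are that $a^*$ and $b^*$ are uniformly continuous, $h\to0$, $\min_kn_k\to\infty$, $\bar V=O(1)$, and the last term above tends to zero. They give $\omega\to0$, so the right side tends to zero. This is the conclusion of Theorem 1.4.2. Our proof needs neither the concentration of the sample variance nor the division into four cases used in W15.

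## 6. Concluding Remarks

In a complete table, oracle optimality follows from the small dimension of the additive model. With empty cells, the design enters the oracle inequality through the eigenvalue $\tau$, while the largest count and the size of the means appear only inside a logarithm.

All our results take the variances as known. Theorem 4.1 also uses normality and a fixed bounded range for $\mu$, as W15 does. We have not treated the data-dependent range of Brown et al. (2018) when cells are empty.

## Appendix

### A.1. Proofs for Section 4

Dividing $y,\eta,\mu,B$ by $\sigma$, we may take $\sigma=1$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Put

$$
z=M^{-1/2}(y-\eta),\qquad \xi=M^{-1/2}(\eta-1\mu),\qquad u=M^{-1/2}(\hat\eta^\psi-\eta)=Hz-W\xi .
$$

Then $z$ is standard normal, of dimension at most $N$, and $\|\xi\|\le\Gamma$. Define

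$$
\ell_\psi=NL(\psi)=u^\top Tu,\qquad D_\psi=z^\top Tu-\operatorname{tr}(TH).
$$

We have $ED_\psi=0$, and expanding $\|y-\hat\eta^\psi\|_Q^2=(z-u)^\top T(z-u)$ gives

$$
N\,\mathrm{SURE}(\psi)=\ell_\psi-2D_\psi+(z^\top Tz-\operatorname{tr}T). \tag{3}
$$

We use two standard facts about $f=z^\top Fz+w^\top z+\text{const}$, with $F$ symmetric (cf. Laurent and Massart, 2000):

$$
\operatorname{Var}f=2\|F\|_F^2+\|w\|^2,\qquad
\log Ee^{f}\le Ef+\operatorname{Var}f\quad\text{if }\|F\|\le\tfrac14. \tag{4}
$$

Diagonalizing $F$ reduces both to one standard normal variable $g$. The variable $p(g^2-1)+qg$ has variance $2p^2+q^2$, and for $|p|\le1/4$,

$$
\log Ee^{p(g^2-1)+qg}=-p-\tfrac12\log(1-2p)+\frac{q^2}{2(1-2p)}\le2p^2+q^2 .
$$

The variance formula shows that, for symmetric $F$ with $\|F\|\le1$,

$$
\operatorname{Var}\|T^{1/2}(Fz+w)\|^2=2\|FTF\|_F^2+4\|FTw\|^2\le4\tau\,E\|T^{1/2}(Fz+w)\|^2 . \tag{5}
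$$

**Lemma A.1.** *For every $\varepsilon>0$, the set $\mathcal W$ contains an $\varepsilon$-net in operator norm with at most $(1+4\sqrt{\kappa\tau}/\varepsilon)^2$ points.*

*Proof.* Write $s=\lambda_a^2$ and $t=\lambda_b^2$. For a unit vector $x$, consider the fitted effects

$$
\alpha=sG_a^\top Wx,\qquad \beta=tG_b^\top Wx .
$$

They satisfy $G_a\alpha+G_b\beta=(W^{-1}-I)Wx=Hx$. Since $G_a1=G_b1$, the totals $\sum\alpha_i$ and $\sum\beta_j$ are $s$ and $t$ times the same number. Their product is therefore nonnegative, and (2) gives

$$
c\|\alpha\|^2+r\|\beta\|^2\le\sum_{i,j}(\alpha_i+\beta_j)^2=x^\top HTHx\le\tau .
$$

Thus $\|G_a^\top W\|^2\le\tau/(cs^2)$. Also $\|G_a^\top W\|^2\le\|G_a\|^2=\max_i\sum_jK_{ij}\le c\kappa$. As $\partial_sW=-WG_aG_a^\top W$, we obtain for every $t$

$$
\|\partial_sW\|\le\min\{c\kappa,\ \tau/(cs^2)\}.
$$

The right side has integral $2\sqrt{\kappa\tau}$ over $s\in[0,\infty)$. Cut this half-line into $\lceil4\sqrt{\kappa\tau}/\varepsilon\rceil$ intervals, each carrying integral at most $\varepsilon/2$. Do the same for $t$, with $r$ in place of $c$. The pairs of left endpoints give an $\varepsilon$-net of the family, and hence of its closure. ∎

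*Proof of Theorem 4.1.* Put $Y=\sup_\psi(2|D_\psi|-\delta\ell_\psi)$. The last term of (3) does not depend on $\psi$, so for every $\psi$,

$$
(1-\delta)\ell_{\hat\psi}-Y\le\ell_{\hat\psi}-2D_{\hat\psi}\le\ell_\psi-2D_\psi\le(1+\delta)\ell_\psi+Y .
$$

After minimizing over $\psi$ and taking expectations, it remains to bound $EY$ by a universal multiple of $\tau\delta^{-1}\log\Gamma$.

*A fixed $\psi$.* Let $\rho=E\ell_\psi=\|T^{1/2}H\|_F^2+\|T^{1/2}W\xi\|^2$. Symmetrizing $TH$ does not increase its Frobenius norm, so (4) and (5) give

$$
\operatorname{Var}D_\psi\le2\|TH\|_F^2+\|TW\xi\|^2\le2\tau\rho,\qquad \operatorname{Var}\ell_\psi\le4\tau\rho .
$$

For either sign, $f=\pm2D_\psi-\delta\ell_\psi$ therefore has mean $-\delta\rho$ and variance at most $(2\sqrt2+2)^2\tau\rho\le25\tau\rho$. The symmetric matrix of its quadratic part has norm at most $3\tau$. With $\nu=\delta/(25\tau)$, we may apply (4) to $\nu f$ and get

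$$
\log Ee^{\nu f}\le-\nu\delta\rho+25\nu^2\tau\rho=0 .
$$

For any finite $\Psi_0\subset\Psi$, Jensen's inequality and a sum over $\Psi_0$ and the two signs now give

$$
E\max_{\psi\in\Psi_0}(2|D_\psi|-\delta\ell_\psi)\le\frac{25\tau}{\delta}\log(2|\Psi_0|). \tag{6}
$$

*All $\psi$.* Take $\varepsilon=\Gamma^{-2}$. As $\mu$ varies, $\xi$ traces a segment of length at most $2\Gamma$. By Lemma A.1 we can choose $\Psi_0$ with at most $(5\Gamma/\varepsilon)^3=125\Gamma^9$ points, so that each $\psi$ has some $\psi'\in\Psi_0$ with $\|W-W'\|\le\varepsilon$ and $\|\xi-\xi'\|\le\varepsilon$.

Put $R=\|z\|+\Gamma+1$. Then $\|u\|,\|u'\|\le R$ and

$$
\|u-u'\|=\|(W'-W)(z+\xi)+W'(\xi'-\xi)\|\le\varepsilon R .
$$

It follows that

$$
|\ell_\psi-\ell_{\psi'}|\le2\tau\varepsilon R^2,\qquad |D_\psi-D_{\psi'}|\le\tau\varepsilon(R^2+N)\le2\tau\varepsilon R^2 .
$$

So $Y$ exceeds the maximum in (6) by at most $6\tau\varepsilon R^2$. Since $ER^2\le9\Gamma^2$,

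$$
EY\le\frac{25\tau}{\delta}\log(250\Gamma^9)+54\tau .
$$

This has the required form because $\Gamma\ge4$. ∎

*Proof of Corollary 4.2.* The choice $\mu=\lambda_a=\lambda_b=0$ gives the estimate $0$. By (2) and (I),

$$
L^{OL}\le\frac1N\sum_{i,j}\eta_{ij}^2=O(1).
$$

The hypotheses give $\tau=o(N)$ and $\|\eta\|^2=O(N)$. Hence $\Gamma=O(N\sqrt\kappa)$, and $e=\tau(\log\Gamma)/N\to0$. Theorem 4.1 with $\delta=\sqrt e$ yields $E\{L(\hat\psi)-L^{OL}\}=O(\sqrt e)$.

Under (II′), since $\kappa\ge1$,

$$
\tau\log(N\kappa)\le\tau\sqrt\kappa\,(1+\log N)=o(\sqrt N\log N).
$$

This verifies the hypothesis and gives the stated rate. ∎

*Proof of Proposition 4.3.* Both expectations are variances. Up to an additive constant, $N\,\mathrm{SURE}(\psi)$ equals $\|T^{1/2}(Wz+W\xi)\|^2$, while $NL(\psi)=\|T^{1/2}(Hz-W\xi)\|^2$. By (5), each has variance at most $4\tau^2(N+\|\xi\|^2)$.

By (I), $\|\xi\|^2=O(\kappa N)$ uniformly in $|\mu|\le B$. Both suprema are therefore $O(\kappa\tau^2/N)$, which tends to zero under (II′). For a complete table with $Q=I$, we have $\tau=1/\min K_{ij}\le1$. Then $\kappa\tau^2\le\max K_{ij}/\min K_{ij}$, and (II) suffices. ∎

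### A.2. Proof for Section 5

*Proof of Theorem 5.1.* First hold all $(\theta_i,V_i)$ fixed, and consider a group with $\gamma_k>0$. Sums below run over this group. Put $\hat b=\min(1,\gamma_k/S_k)$ and $g_i=\hat b\,(X_i-\bar X_k)$. These functions $g_i$ are Lipschitz, so Stein's (1981) identity $E(X_i-\theta_i)g_i=V_iE\,\partial_ig_i$ applies. Differentiating, as in the minimaxity proof of W15, we have almost everywhere

$$
\sum V_i\,\partial_ig_i\ge\hat b\sum V_i\Big\{1-\frac1{n_k}-\frac{2(X_i-\bar X_k)^2}{S_k}\Big\}\ge\gamma_k\hat b .
$$

Now $\hat b$ minimizes $t^2S_k-2\gamma_kt$ over $t\in[0,1]$. This is the familiar link between positive-part James–Stein rules and SURE minimization (see Tibshirani and Rosset, 2019). Hence, for every fixed $t\in[0,1]$,

$$
E\sum(\hat\theta_i-\theta_i)^2\le\sum V_i+E(\hat b^2S_k-2\gamma_k\hat b)\le\sum V_i+t^2ES_k-2\gamma_kt . \tag{7}
$$

The final bound also holds when $\gamma_k=0$, since the left side is then $\sum V_i$. Taking $t=0$ in every group proves (a), because each ungrouped observation has risk $V_i$.

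For (b), take $t$ to be the smallest $b^*(V_i)$ in the group, and average (7) over $\theta$ given the variances. Choose any index $i_0$ in the group. Since $S_k\le\sum\{X_i-a^*(V_{i_0})\}^2$, for $t>0$ we have

$$
t^2E[S_k\mid V_1,\dots,V_n]\le t^2\sum\Big\{\frac{V_i}{b^*(V_i)}+\omega^2\Big\}\le t\sum V_i+n_k\omega^2 .
$$

For $t=0$ this term is absent. Also $\gamma_k\ge\sum V_i-3V_k^{\max}$, and $t\ge b^*(V_i)-\omega$ throughout the group. The conditional risk of the group is thus at most

$$
(1-t)\sum V_i+n_k\omega^2+6V_k^{\max}\le\sum V_i\{1-b^*(V_i)+\omega\}+n_k\omega^2+6V_k^{\max}.
$$

Add these bounds over the groups, using

$$
\sum_kV_k^{\max}\le\sum_k(\bar V_k+h)\le\frac{n(\bar V+h)}{\min_kn_k}.
$$

Adding $V_i$ for each ungrouped observation and dividing by $n$ proves (b). ∎
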